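# Predicting the Limit of Gaussian Mean Shift in Unrestricted Dimension Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—The mean shift (MS) algorithm with a Gaussian kernel always converges, and in one dimension its limit agrees with that of the gradient flow of the kernel density estimate. We ask how hard it is to determine these limits when the dimension is part of the input. We prove that deciding which of two well-separated nondegenerate modes is reached from a prescribed initial point is EXPTIME-hard. This holds in exact arithmetic for the conventional, damped, and overrelaxed iterations and for the gradient flow, with uniform weights, unit bandwidth, and samples written in unary. Hence, without any unproved complexity assumption, every deterministic method for locating the limit needs time $2^{\ell^c}$ on infinitely many inputs of length $\ell$, for some $c>0$. The MS algorithm itself can need doubly exponentially many iterations. If the answer is promised to be stable under rounding errors of a given size, the problem is PSPACE-complete. In the uniformly weighted instances, the initial point lies in a region of low density and is not a sample.

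**Index Terms**—Mode clustering, mean shift algorithm, gradient flow, basin of attraction, computational complexity

## 1 INTRODUCTION

The mean shift (MS) algorithm [1], [2], [3] climbs a kernel density estimate (KDE) by repeatedly replacing the current point with a weighted average of the samples. In mode clustering, a point is labeled by the mode at which its climb ends. With a Gaussian kernel, the iteration is an expectation maximization algorithm [4]. For samples of equal norm it is also the retrieval rule of a modern Hopfield network [5].

Yamasaki and Tanaka [6] proved that the iteration converges for analytic kernels with convex decreasing profiles, with step sizes of up to almost twice the conventional one. They later treated subanalytic kernels and gave asymptotic rates [7]. It is now also known that a Gaussian mixture has finitely many stationary points (see [8], which extends an argument of Wang). These results show that a limit exists, but do not say which stationary point it is.

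For clustering, that is the essential question. The ideal label of a point is its limit under the gradient flow [9], called the *proper stationary point* in [6]. It was shown in [6] that the Gaussian MS algorithm always finds this point in one dimension, and that it may fail to do so in two. Consistency results for hill-climbing methods [10] are asymptotic and give no worst-case cost for a given sample set. This leaves open whether some efficient method finds the proper stationary point, or at least the limit of the MS algorithm, in general dimension.

Published complexity results for KDEs concern other tasks. The global maximum of a Gaussian KDE can be approximated to any fixed relative accuracy in quasi-polynomial time [11], [12]. NP-hardness is known for maximizing a box-kernel KDE [12] and for an exemplar-selection variant of MS clustering [13].

The closest results concern other algorithms. The $k$-means method can take exponentially many iterations [14], and predicting its output is PSPACE-complete [15]. Online gradient descent [16] and continuous-time symmetric Hopfield networks [17] can simulate polynomial-space computations. Finding some approximate fixed point of gradient descent on a bounded domain is PPAD $\cap$ PLS-complete [18]. These hardness results exclude efficient algorithms only under unproved assumptions.

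In this paper, we give an unconditional negative answer for deterministic methods (see Table 1). We construct Gaussian KDEs on which the MS algorithm and the gradient flow both carry out an exponential-time computation, and then move to one of two modes according to its result. The instances have uniform weights, unit bandwidth, and no large numbers. Their dimension grows with the input, and the initial point is prescribed and is not a sample.

**TABLE 1.** Main results, for a Gaussian kernel, unrestricted dimension, and a prescribed initial point.

| Arithmetic | Dynamics | Result |
|---|---|---|
| Exact | MS algorithm and gradient flow | EXPTIME-hard (Theorem 1) |
| Exact | MS algorithm and gradient flow | Exponential deterministic time (Corollary 1) |
| Exact | Conventional MS algorithm | Doubly exponentially many iterations (Corollary 2) |
| Rounded | Conventional MS algorithm | PSPACE-complete (Theorem 2) |

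Several ingredients are classical. Stacks are stored in real numbers as in [19], [20], and registers are updated in alternating phases as in [21]. A clock of higher energy drives the computation, as in [17]. Gaussian moments are matched by means of limited independence [22], [23].

The main difficulty is that exponential memory requires doubly exponential precision, whereas our polynomially many samples prescribe only a fixed number of derivatives of the KDE. We overcome it by letting the MS algorithm itself move doubly exponentially close to a degenerate stationary point, where those derivatives describe the KDE accurately enough.

Section 2 defines the algorithm and the decision problems. Section 3 constructs the KDE and analyzes its trajectories. Section 4 derives the complexity results, and Section 5 concludes.

## 2 MEAN SHIFT ALGORITHM AND ITS DESTINATION

### 2.1 Mean Shift Algorithm

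Let $x_1,\dots,x_n\in\mathbb R^d$ be samples, with repetitions allowed, and let $K(x)=(2\pi)^{-d/2}e^{-\|x\|^2/2}$. The KDE and the MS function are

$$\hat p(y)=\frac1n\sum_{i=1}^nK(y-x_i),\qquad m(y)=\sum_{i=1}^nq_i(y)x_i-y=\nabla\log\hat p(y),$$

where $q_i(y)=K(y-x_i)/(n\hat p(y))$. The Jacobian of $y+m(y)$ is the covariance matrix of the samples under $q(y)$. If all samples have the same norm, then

$$m(y)=\frac{\nabla M(y)}{M(y)}-y,\qquad M(y)=\frac1n\sum_{i=1}^ne^{x_i\cdot y}.\tag{1}$$

Fix an arbitrary $\gamma\in(0,1]$, which we may take rational, and put $\mu=\gamma/4$.

**Definition 1 (MS trajectory).** An *MS trajectory* from $y_0$ is a path $y(\tau)$, $\tau\ge0$, of one of the following two kinds.

1. The piecewise-linear path that visits $y_t$ at time $\epsilon_0+\dots+\epsilon_{t-1}$, where
$$y_{t+1}=y_t+\epsilon_tm(y_t),\qquad \epsilon_t\in(0,2-\gamma],\qquad \textstyle\sum_t\epsilon_t=\infty.$$
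These times are its *nodes*.
2. The solution of $\dot y=m(y)$ with $y(0)=y_0$. Here every time is a node.

We write $\bar\tau$ for the last node not exceeding $\tau$, and a bar over a variable denotes its value at $\bar\tau$. In both cases $\dot y=m(\bar y)$ almost everywhere, and $\tau-\bar\tau\le2$.

The conventional algorithm has $\epsilon_t=1$. A path of the second kind is a reparametrization of the gradient flow $\dot y=\nabla\hat p(y)$, along which $\hat p$ stays between two positive constants. Its limit is therefore the proper stationary point.

### 2.2 Destination Problems

In both problems below, the first two samples satisfy $\|x_1-x_2\|\ge10$. A mode is *nondegenerate* if the Hessian of $\hat p$ is negative definite there.

**Definition 2 (Exact destination problem).** The input is a list of rational samples. It is promised that all MS trajectories from $y_0=(1,0,\dots,0)$ converge to the same nondegenerate mode, and that this mode is within distance 1 of $x_i$ for some $i\in\{1,2\}$. The task is to find $i$.

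**Definition 3 (Robust destination problem).** The input consists of rational samples, a rational point $y_0$, and a rational tolerance $\beta>0$, written in binary. It is promised that, for some $i\in\{1,2\}$, every sequence starting from $y_0$ with

$$\|y_{t+1}-y_t-m(y_t)\|\le\beta\quad\text{for all }t\tag{2}$$

eventually stays within distance 1 of $x_i$. The task is to find $i$.

Hardness refers to deterministic polynomial-time many-one reductions whose outputs always satisfy the promise.

## 3 SIMULATION OF A MACHINE BY THE MEAN SHIFT ALGORITHM

We use a deterministic machine with two stacks over $\{-1,1\}$, both initially empty. In state $q$ it pushes a symbol $b_q$ onto stack $i_q$, pops $b_q$ from that stack, or does nothing. We set $o_q=-1,1,0$ in these three cases, respectively. A pop is executed only when $b_q$ is on top of the stack.

The next state is a function of $q$ and the two new top symbols, where an empty stack reads as $-1$. The halting states acc and rej do nothing and are their own successors.

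Throughout this section, the machine has at most $N$ states, halts within $2^N$ steps, and has stack heights at most $S$, where $S\le2^N$. Its answer is $\sigma=1$ if it accepts and $\sigma=-1$ otherwise.

We assume that $N$ is sufficiently large. Constants may depend on $\gamma$, but not on the machine. The letter $B$ denotes a bound of the form $2^{N^{O(1)}}$ that may differ between occurrences. It never depends on the small parameter $\eta$ introduced in Section 3.4.

### 3.1 A Time-Dependent Potential

A *gate* computes, from at most two inputs or earlier gates $X,X'$, either an affine function or a function

$$\frac{\text{polynomial in }(X,X')\text{ of degree at most }2}{1+X^2+X'^2}.$$

We allow $X'=0$. Coefficients are bounded multiples of $1/2$. Thus every gate is globally Lipschitz with a bounded constant.

Iterating $X\mapsto2X/(1+X^2)$ a total of $2N$ times and then applying $X\mapsto(1+X)/2$ computes the threshold function

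$$H(X)=\frac{(1+X)^{4^N}}{(1+X)^{4^N}+(1-X)^{4^N}}\in[0,1].$$

Put $\omega=\exp(-4^N/10)$. Since $|1-X|/(1+X)\le9/11$ on $[1/10,10]$ and $H(-X)=1-H(X)$,

$$|H(X)-\mathbf 1_{X>0}|\le\omega,\quad |H'(X)|\le\omega\qquad\text{for }\tfrac1{10}\le|X|\le10.\tag{3}$$

For a clock input $s$, let $\theta(s)=2^{N+3}\arctan s$. We obtain $(\cos\theta,\sin\theta)$ from $(1-s^2,2s)/(1+s^2)$ by $N+2$ applications of

$$(X,X')\mapsto\frac{(2X^2-2X'^2,\ 4XX')}{1+X^2+X'^2},$$

which doubles angles on the unit circle. The derivative $\theta'(s)=2^{N+3}/(1+s^2)$ also takes $O(N)$ gates. Define three pulses

$$\psi_l(\theta)=4H\big(5\cos(\theta-l\pi/2)-4\big),\qquad l=1,2,3.$$

*Phase $l$* is the arc $|\theta-l\pi/2|\le\pi/4$ modulo $2\pi$. By (3), $\psi_l\le4\omega$ outside phase $l$, and $\psi_l\ge4(1-\omega)$ when $|\theta-l\pi/2|\le1/2$. The integral $\kappa$ of $\psi_l$ over one occurrence of phase $l$ is independent of $l$ and lies in $[3,7]$.

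The register vector $z$ consists of two stack registers $a_1,a_2$ and two flags $f_q,f'_q$ for each state $q$. In its initial value $z^0$, the flag $f_q$ of the initial state is $1$ and all other entries are $-1$. Define

$$
\begin{aligned}
F_1&=\tfrac12\sum_qH(f_q)\,o_q\,(a_{i_q}-b_q)^2,\\
F_2&=\sum_q\big[(2G_q-1)f'_q-\tfrac12(f'_q)^2\big],\\
F_3&=\sum_q\big[(2H(f'_q)-1)f_q-\tfrac12f_q^2\big].
\end{aligned}
$$

Here $G_q$ is the sum of $H(f_{q'})H(ba_1)H(b'a_2)$ over all states $q'$ and top symbols $b,b'$ for which the next state is $q$. The potential and the output are

$$\tilde F(s,z)=\theta'(s)\sum_{l=1}^3\psi_l(\theta(s))F_l(z),\qquad \operatorname{out}(z)=H(f_{\rm acc})-H(f_{\rm rej}).$$

**Lemma 1.** *Let $z(T)$ be absolutely continuous on $[0,T_1]$, where $T_1\le10$. Assume that*

$$\frac{dz}{dT}=\nabla_z\tilde F(T,z)+e(T),\qquad \|z(0)-z^0\|+\int_0^{T_1}\|e\|\,dT\le\frac{\exp(-7S)}8.$$

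*Then $\|z\|_\infty\le3/2$ and $\sigma\operatorname{out}(z)\ge-10^{-3}$ throughout, and $\sigma\operatorname{out}(z)\ge0.9$ for $T\ge1$.*

*Proof:* Use $\theta=\theta(T)$ as time. This leaves the integral of the error unchanged. We compare $z$ with an ideal path $z^\circ$ that starts from $z^0$, is constant outside the phases, and executes one machine step $q\to q^+$ per period:

- In phase 1, only $a_{i_q}$ moves, with derivative $\psi_1o_q(a_{i_q}-b_q)$.
- In phase 2, only the flags $f'$ move. They relax at rate $\psi_2$ toward $1$ for the state $q^+$ and toward $-1$ for the other states.
- In phase 3, only the flags $f$ move. They relax at rate $\psi_3$ toward the same targets.

A push of $b$ acts as $a\mapsto b+e^{-\kappa}(a-b)$, and a pop of $b$ is its exact inverse. Hence all entries of $z^\circ$ stay in $[-1,1]$. Outside phase 1, each stack register is within $2e^{-\kappa}<0.1$ of its top symbol. Each flag is within $0.1$ of its target after an update.

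It follows that, during phase $l$, every argument of $H$ in $F_l(z^\circ)$ has the correct sign and absolute value at least $0.9$. As long as $\|z-z^\circ\|_\infty\le1/2$, (3) therefore shows that $z$ obeys the ideal diagonal affine equation, up to the given error and a further error of at most $B\omega$.

Over any time interval, the homogeneous part of that equation multiplies a flag by at most $1$. It multiplies a stack register by at most $e^{\kappa S}$, because the integral of its coefficient from time $0$ equals $-\kappa$ times the interpolated stack height. Variation of constants gives

$$\|z-z^\circ\|_\infty\le e^{7S}\big(e^{-7S}/8+2^{N+2}\pi B\omega\big)\le1/4,$$

where we used $S\le2^N$. By continuity, this bound holds throughout.

The ideal flag $f_q$ of the wrong halting state is always $-1$. That of the correct halting state is at least $0.9$ from time $\theta(1)=2\pi\cdot2^N$ onward. The claims now follow from (3). ∎

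We next encode this system in one autonomous polynomial of bounded degree. Let $w^*(s,z)$ be the vector of the $O(N^2)$ gates that compute $\theta'$, the pulses, and all the thresholds above. Replacing the gates by free variables $w$ gives a polynomial $F(z,w)$ of degree at most 6, with

$$\tilde F(s,z)=F(z,w^*(s,z)).$$

Let $w_{\rm acc}$ and $w_{\rm rej}$ be the variables for $H(f_{\rm acc})$ and $H(f_{\rm rej})$.

The *residual* $\rho_j(s,z,w)$ of gate $j$ is $w_j$ times its denominator minus its numerator, where an affine gate has denominator 1. It has degree at most 3. The Jacobian $\rho_w$ is triangular with diagonal entries at least 1. By induction over the gates,

$$\|w-w^*(s,z)\|\le B\|\rho(s,z,w)\|.\tag{4}$$

Introduce coordinates $v=(r,\tilde s,\tilde z,\tilde w,\xi)\in\mathbb R^k$, where $k=O(N^2)$, and write $v'$ for $v$ without $\xi$. We write $e_r,e_\xi$, and so on for coordinate unit vectors. Substitute

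$$s=\tilde s/r^2,\qquad z=z^0+\tilde z/r^3,\qquad w=\tilde w/r^4\tag{5}$$

into

$$P(v)=r^{40}U+r^{54}\xi\,(w_{\rm acc}-w_{\rm rej})+\frac{\xi^4}4,\qquad U=s-\frac{\|\rho\|^2}2+r^2F.\tag{6}$$

Since $U$ has degree at most 6 in $(s,z,w)$, the function $P$ is a polynomial in $v$. Its degree is at most 52, and every monomial other than $\xi^4$ has degree at least 22. It has $O(N^2)$ terms, whose coefficients are multiples of $1/8$ with absolute values summing to $O(N^2)$.

### 3.2 Construction of the Kernel Density Estimate

The full coordinates are $y=(u,v,h)$. The block $u=(u_1,\dots,u_J)$, with $J=2N$, will produce a very small positive value of $r$. We set $u_0=0$ and $u_{J+1}=r$. The block $h$ serves only to place all samples on a sphere.

Let

$$\xi_0=N^{-c_1},\qquad R=N^{8c_1},$$

where $c_1\ge3$ is an integer constant fixed after Lemma 2. We first define a probability distribution in the $(u,v)$-space, with two small parameters $\alpha$ and $\delta$. It has three kinds of atoms.

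- *Targets:* the points $x_\pm=\pm Re_\xi$, each of mass $\alpha$.
- *Chain atoms:* the points $\pm e_{u_1}$, each of mass $2\alpha$; and, for $1\le j\le J$, the points $e_{u_{j+1}}\pm e_{u_j}$, each of mass $\alpha$, and $-e_{u_{j+1}}$, of mass $2\alpha$.
- *Base atoms:* the $n_0=N^{O(1)}$ points of Lemma 7 in the Appendix, placed in the subspace $u=0$. Their uniform distribution has the moments of $\mathcal N(0,I_k)$ up to order 110. Their masses are specified next.

At $u=0$, the first two kinds contribute $\alpha Z(v)$ to the moment generating function, where

$$Z(v)=4J+4\cosh r+2\cosh R\xi.$$

Let $Z_0$ be the Taylor polynomial of order 55 of $e^{-\|v\|^2/2}Z(v)$ at $0$, and put $Q=\delta P-\alpha Z_0$. Obtain $Q^\sharp$ from $Q$ by replacing each monomial with the corresponding product of probabilists' Hermite polynomials. Give the base atom $x$ the mass $(1+Q^\sharp(x))/n_0$.

The Hermite products in question are bounded on the base atoms by an absolute constant $C_1\ge1$. Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, choose

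$$\delta^{-1}=\lceil4C_1\|P\|_1\rceil,\qquad \alpha^{-1}=\big\lceil\max\{4C_1\|Z_0\|_1,\ 100/\mu\}\big\rceil.$$

Both numbers are $N^{O(1)}$, and all masses are positive.

For a standard Gaussian vector $X$, one has $\mathbb E[Q^\sharp(X)e^{X\cdot v}]=Q(v)e^{\|v\|^2/2}$. The Taylor coefficients of this identity up to order 55 involve only moments up to order 110. Thus the moment generating function $M_0(v)$ of all atoms at $u=0$ satisfies

$$M_0(v)=e^{\|v\|^2/2}(1+\delta P(v))+\text{terms of order at least }56.\tag{7}$$

In particular, the total mass is 1. The distribution also has mean zero, so its moment generating function is at least 1 everywhere.

Finally, let $h$ consist of $4R^2$ blocks of four coordinates. All atoms have norm at most $R$ and coordinates in $L^{-1}\mathbb Z$, for an absolute integer $L$. By Lagrange's four-square theorem, each atom $x$ has a vector $p_x\in L^{-1}\mathbb Z^4$ with $\|x\|^2+\|p_x\|^2=R^2$. It can be found by exhaustive search. Divide the mass of $x$ equally among the $8R^2$ points obtained by writing $\pm p_x$ in one block of $h$ and zero in the others. The targets remain unchanged, since $p_{x_\pm}=0$.

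The resulting masses have a common denominator $n=N^{O(1)}$. Repeating each point according to its mass gives $n$ uniformly weighted samples of norm $R$, so (1) applies. We list $x_+$ and $x_-$ first. The whole list can be written in unary in time $N^{O(1)}$.

### 3.3 Properties of the Mean Shift Function

Write $m=(m_u,m_v,m_h)$ and $m_0(v)=m_v(0,v,0)$. Define

$$\varphi(\xi)=2\alpha\sum_{j\ge28}\frac{(R\xi)^{2j}}{(2j)!},\qquad W(u,r)=2\alpha\sum_{j=1}^J(2+e^{u_{j+1}})(\cosh u_j-1).$$

Note that $0\le\varphi\le M_0$, that $\xi\varphi'(\xi)\ge56\varphi(\xi)$, and that $\varphi$ and $|\varphi'|$ are at most $B|\xi|^{55}$ for $|\xi|\le1/R$.

**Lemma 2.** *The MS function has the following properties.*

*(a) For $\|v\|\le1/k$,*

$$M_0m_0=\delta e^{\|v\|^2/2}\nabla P+E(v)+\varphi'(\xi)e_\xi-\varphi(\xi)v,\tag{8}$$

*where $\|E(v)\|\le N^{O(1)}\|v\|^{55}$, with an exponent independent of $c_1$.*

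*(b) For $\|u\|\le1$, $\|v\|\le1$, and $h=0$,*

$$Mm_v=M_0m_0-Wv+W_re_r,\qquad 0\le W\le6\alpha\|u\|^2,\qquad 0\le W_r\le3\alpha u_J^2,\tag{9}$$

$$|u_j+m_{u_j}|\le12\alpha|u_j|+3\alpha u_{j-1}^2.\tag{10}$$

*In particular, $\|u+m_u\|\le\mu\|u\|$ and $\|m_v-m_0\|\le B\|u\|^2$.*

*(c) For $\|h\|\le1/R$, one has $\|h+m_h\|\le\|h\|/2$, and $(m_u,m_v)$ is within $2R^3\|h\|^2$ of its value at $h=0$.*

*Proof:* (a) Put $E_0=M_0-\varphi-e^{\|v\|^2/2}(1+\delta P)$. By (7), its derivatives up to order 55 vanish at $0$. The targets do not contribute to its derivatives of order 56, since $2\alpha\cosh R\xi-\varphi$ has degree 54. The other atoms have total mass at most 1 and norm $O(\sqrt k)$, and $\delta\|P\|_1\le1$. Those derivatives are therefore bounded by $N^{O(1)}$ on $\|v\|\le1/k$, independently of $R$ and $\alpha$. Equation (1) gives (8) with $E=\nabla E_0-vE_0$, and Taylor's theorem gives the bound.

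(b) Summing over the chain atoms gives $M(u,v,0)=M_0+W$. This yields the identity in (9), with $W_r=2\alpha e^r(\cosh u_J-1)$, and also

$$M\,(u_j+m_{u_j})=2\alpha(2+e^{u_{j+1}})\sinh u_j+2\alpha e^{u_j}(\cosh u_{j-1}-1).\tag{11}$$

The bounds follow from $M\ge1$ and from $\cosh X-1\le0.55X^2$ and $|\sinh X|\le1.2|X|$ on $[-1,1]$. For the last two claims, use $\alpha\le\mu/100$ and $\|v+m_0\|\le R$.

(c) The term of an atom $x$ in $M(u,v,0)$ is multiplied in $M(u,v,h)$ by

$$\frac1{4R^2}\sum_l\cosh(p_x\cdot h_l)\in[1,\,1+R^2\|h\|^2],$$

where $h_l$ is the $l$th block. The gradient of this factor in $h_l$ has norm at most $\|h_l\|/2$, which proves the first claim. The probabilities of the atoms under $q(y)$ change by at most $2R^2\|h\|^2$ in total absolute value, which proves the second. ∎

By (a) and the degrees of the monomials of $P$, we can now fix $c_1$ so large that

$$\big\|\delta e^{\|v\|^2/2}\nabla(P-\xi^4/4)+E(v)\big\|\le\frac{\delta|\xi|^3}8\qquad\text{if }\|v'\|\le2|\xi|\le2\xi_0.\tag{12}$$

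The next lemma describes the behavior near the targets. Let

$$\Omega_\pm=\{y:\ \xi_0\le\pm\xi\le2R-\xi_0,\ \ \|(u,v')\|\le1,\ \ \|h\|\le1/R\}.$$

**Lemma 3.** *There are nondegenerate modes $y_\pm$ with $\|y_\pm-x_\pm\|\le1$. An MS trajectory that lies in $\Omega_\pm$ at some node converges to $y_\pm$. A sequence satisfying (2) with $\beta\le1/(2R)$ that enters $\Omega_\pm$ stays within distance 1 of $x_\pm$ from the next step on.*

*Proof:* We treat the plus sign. The set $\Omega_+$ is the unit ball about $x_+$ of a norm $\|\cdot\|_*$, with $\|\cdot\|_*\le R\|\cdot\|$ and $\|\cdot\|\le2R\|\cdot\|_*$.

For $y\in\Omega_+$, one has $x_+\cdot y=R\xi$. Every sample $x_i\ne x_+$ satisfies $x_i\cdot y\le C\xi+C\sqrt k+1$, for an absolute constant $C$. The total $q(y)$-probability of these samples is thus at most

$$\alpha^{-1}\exp\big(-(R-C)\xi_0+C\sqrt k+1\big)\le e^{-\sqrt R}.$$

Hence $\Phi(y)=y+m(y)$ is within $2Re^{-\sqrt R}$ of $x_+$, and its Jacobian has norm at most $4R^2e^{-\sqrt R}$. In particular, on $\Omega_+$ the map $\Phi$ is $\mu$-Lipschitz for $\|\cdot\|_*$ and satisfies $\|\Phi(y)-x_+\|_*\le\mu/2$.

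Its unique fixed point $y_+$ in $\Omega_+$ is a nondegenerate mode, because $\nabla^2\log\hat p=\nabla\Phi-I$. Lemma 6 in the Appendix, applied to $y-x_+$, shows that trajectories remain in $\Omega_+$. Applied to $y-y_+$, it shows that they converge. For the last claim, every step from $\Omega_+$ lands within $2Re^{-\sqrt R}+\beta\le1/R$ of $x_+$, and hence again in $\Omega_+$. ∎

### 3.4 Convergence of the Mean Shift Trajectories

We first show that a path starting near $\eta e_r$, for any sufficiently small $\eta>0$, runs the machine and then leaves in the direction of its answer. Nodes are as in Definition 1, and time $0$ is a node.

**Lemma 4.** *There is a constant $c_0$ with the following property. Let $0<\eta\le e^{-7S}2^{-N^{c_0}}$, and let $v$ be an absolutely continuous path such that*

$$\|v(0)-\eta e_r\|\le\eta^{19},\qquad \|\dot v-m_0(\bar v)\|\le\eta^{56}\ \text{ as long as }\|\bar v\|\le1.\tag{13}$$

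*Then there is a node at which $\xi_0\le\sigma\xi\le2R-\xi_0$ and $\|v'\|\le3\xi_0$, and $\|v\|\le1$ at all earlier nodes.*

*Proof:* Only finitely many bounds $B$ occur below. We take $c_0$ so large that $B\eta$ is as small as required for each of them. We assume $\sigma=1$; the other case is identical after changing the signs of $\xi$ and of the output.

*Step 1: Removal of the delay.* Define a slow time by $T(0)=0$ and

$$\frac{dT}{d\tau}=Ar^{36},\qquad A=\frac{\delta e^{\|\bar v\|^2/2}}{M_0(\bar v)}.$$

Use the variables (5), and follow the path until one of the conditions

$$T<10,\quad|\xi|<\eta,\quad\tfrac\eta2<r<2\eta,\quad|s|<11,\quad\|z\|_\infty<2,\quad\|\rho\|<\|\rho|_{\tau=0}\|+1\tag{14}$$

fails. Initially $s$, $z-z^0$, and $w$ are $O(\eta^{15})$.

In the region (14), inequality (4) gives $\|w\|\le B$. Hence $\|v\|\le3\eta$ and $A\in[\delta/2,2\delta]$, and the region is left in finite time. For bounded $s,z$ and $\|w\|\le B$, the functions $\rho$, $F$, and their first two derivatives are bounded by $B$. So is $\rho_w^{-1}$, by Cramer's rule and $\det\rho_w\ge1$.

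By (8) and (13), $\dot v=A[\nabla P(\bar v)+O(B\eta^{55})]$. Since all monomials other than $\xi^4$ have degree at least 22, we have $\|v'-\bar v'\|\le B\eta^{21}$, and the Hessian of $r^{40}U$ in $v'$ is $O(B\eta^{20})$. The middle term of (6) has degree 52. Therefore

$$
\begin{aligned}
\dot v'&=A\big[\nabla_{v'}(r^{40}U)+O(B\eta^{41})\big],\\
\dot\xi&=A\big[\bar\xi^3+r^{54}(w_{\rm acc}-w_{\rm rej})+O(B\eta^{55})\big].
\end{aligned}\tag{15}
$$

*Step 2: The gates follow their inputs.* In the slow time, (15) gives $dr/dT=O(B\eta^3)$. By (5), it then gives

$$\frac{ds}{dT}=U_s+O(B\eta^2),\quad\frac{dz}{dT}=r^{-2}U_z+O(B\eta^2),\quad\frac{dw}{dT}=r^{-4}U_w+O(B\eta).$$

Put $\lambda=\rho_w^{-\top}F_w$ and $Y=\rho-r^2\lambda$. These equations become

$$
\begin{aligned}
ds/dT&=1+O(B\|Y\|+B\eta^2),\\
dz/dT&=F_z-\rho_z^\top\lambda-r^{-2}\rho_z^\top Y+O(B\eta^2),\\
dw/dT&=-r^{-4}\rho_w^\top Y+O(B\eta).
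\end{aligned}\tag{16}
$$

Differentiating $Y$ and substituting (16), we obtain

$$\frac{dY}{dT}=-r^{-4}\rho_w\rho_w^\top Y+O(B\eta^{-2}\|Y\|+B).$$

The least eigenvalue of $\rho_w\rho_w^\top$ is at least $1/B$. Thus $d\|Y\|/dT\le-\|Y\|/(B\eta^4)+B$, and

$$\|Y(T)\|\le\|Y(0)\|e^{-T/(B\eta^4)}+B\eta^4.\tag{17}$$

It follows that $\int\|Y\|\,dT\le B\eta^4$ and $\int\|\rho\|\,dT\le B\eta^2$. Moreover,

$$\|\rho\|\le\|\rho|_{\tau=0}\|+B\eta^2,\qquad|s-T|\le B\eta^2,\qquad|r-\eta|\le B\eta^3.$$

Implicit differentiation of $\rho(s,z,w^*)=0$ shows that $F_z-\rho_z^\top\lambda=\nabla_z\tilde F(s,z)$ at $w=w^*(s,z)$. Combining this with (4), (16), and the last estimates gives

$$\frac{dz}{dT}=\nabla_z\tilde F(T,z)+e(T),\qquad\int\|e\|\,dT\le B\eta^2.$$

Lemma 1 applies. In particular $\|z\|_\infty\le3/2$, so only the first two conditions of (14) can fail.

*Step 3: The answer determines the sign of $\xi$.* Put $\zeta=\xi/\eta^{18}$, so that $|\zeta(0)|\le\eta$. By (4), (15), and (17),

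$$\frac{d\zeta}{dT}=(\eta/r)^{36}\bar\zeta^3+\operatorname{out}(z)+e_1(T),$$

where $\int|e_1|\,dT\le B\eta$, and $|e_1|\le B\eta$ for $T\ge1$.

As long as $\zeta\ge-0.1$, the first two terms sum to at least $-0.003$. Integration over $T\le10$ then gives $\zeta\ge-0.04$. Hence $\zeta>-0.1$ throughout.

Next, (15) gives $|\zeta-\bar\zeta|\le4\eta^2|\bar\zeta|+B\eta^{36}$, so $(\eta/r)^{36}\bar\zeta^3\ge\zeta^3/2$ whenever $\zeta\ge1/2$. Treating $\zeta<1/2$ and $\zeta\ge1/2$ separately, we find

$$\frac{d\zeta}{dT}\ge\frac{1+\max\{\zeta,0\}^3}2\qquad\text{for }T\ge1.$$

A solution of this inequality with $\zeta(1)>-0.1$ cannot remain bounded until $T=5$. The region (14) is therefore left through $\xi=\eta$. At the last node up to that time, $0.9\eta\le\xi\le\eta$ and $\|v'\|\le1.1\eta$.

*Step 4: Escape.* Suppose that $\eta/2\le\bar\xi\le\xi_0$ and $\|\bar v'\|\le2\bar\xi$, as holds at that node. Put $\Delta=\delta\bar\xi^3/(4M_0(\bar v))$. Since $M_0(\bar v)\le e^R\le B$, the error in (13) is at most $\Delta/2$. Also $\varphi'(\bar\xi)\ge\bar\xi\varphi(\bar\xi)$. Thus (8) and (12) give

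$$\dot\xi\ge3\Delta,\qquad\Big\|\dot v'+\frac{\varphi(\bar\xi)}{M_0(\bar v)}\bar v'\Big\|\le\Delta.$$

The coefficient $\varphi/M_0$ lies in $[0,1]$, so the linear term does not increase $\|v'\|$ during a step of length at most 2. Consequently $\|v'\|\le2\xi$ is preserved, and $\xi$ increases at a rate bounded away from zero until it reaches $\xi_0$.

At the first node with $\xi\ge\xi_0$, we have $\|v'\|\le2\xi_0+\xi_0^3\le3\xi_0$. Since $\|v+m_0\|\le R$, we also have $\xi\le\xi_0+(2-\gamma)(R+\eta^{56})\le2R-\xi_0$. At all earlier nodes, $\|v\|\le3\xi_0\le1$. ∎

When $S=2^N$, an admissible $\eta$ needs exponentially many bits and cannot be supplied as input. The block $u$ produces it instead.

**Lemma 5.** *Every MS trajectory from $y_0=e_{u_1}$ has $h\equiv0$. It has a node $\tau_1$ at which $\eta=r(\tau_1)$ satisfies*

$$0<\eta\le2^{-2^{2N-1}},$$

*and (13) holds with $\tau_1$ as the origin of time. Before $\tau_1$, one has $\|u\|\le1$ and $\|v\|\le4\eta$. From $\tau_1$ on, $\|u\|\le(2\eta)^{30}$ as long as $\|\bar v\|\le1$.*

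*Proof:* Lemma 2(c) gives $h\equiv0$. As long as $\|\bar v\|\le1$, Lemma 2(b) and Lemma 6 give

$$\|u(\tau)\|\le e^{-\mu\tau},\qquad\sup|u_j|\le\tfrac14\sup u_{j-1}^2\quad(2\le j\le J).\tag{18}$$

Hence $|u_J|\le2^{-2^{J-1}}$. Define the nondecreasing function

$$\chi(\tau)=\int_0^\tau\frac{W_r(\bar y)}{M(\bar y)}\,d\tau'.$$

By (9), (18), and $\alpha\le\mu/100$,

$$\chi\le\tfrac12\,2^{-2^{J-1}},\qquad\int_0^\tau W(\bar y)\,d\tau'\le\tfrac18.$$

Let $\tau_1$ be the first node with $e^{-\mu\tau}\le\chi(\tau)^{30}$, or $\infty$ if there is none. Before $\tau_1$ we have $\bar\chi<e^{-\mu\bar\tau/30}$, so $\int_0^\tau\bar\chi\,d\tau'=O(1)$ for $\tau\le\tau_1$.

For $\|\bar v\|\le1/R$, equations (8) and (9) give

$$\|\dot v-\dot\chi e_r\|\le\dot I\,\|\bar v\|,\qquad I(\tau)=\int_0^\tau\big(W(\bar y)+B\|\bar v\|^2\big)\,d\tau'.$$

As long as $\tau\le\tau_1$, $\|v\|\le1/R$, and $I\le1/4$, Grönwall's inequality applied to the running maximum of $\|v\|$ gives $\|v\|\le\chi e^I\le2\chi$. This in turn gives $\|v\|<1/R$ and $I\le1/8+B\chi<1/4$. By continuity these bounds hold up to $\tau_1$, and so does $\|v-\chi e_r\|\le\chi/2$.

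Suppose that $\tau_1=\infty$. Then $\chi$ is nondecreasing and tends to zero, so $\chi\equiv0$. Thus $u_J=0$ at every node, and hence $m_{u_J}=0$ at every node. By (11), $u_{J-1}=0$ at every node. Continuing down the chain contradicts $u_1(0)=1$. Therefore $\tau_1<\infty$, $\chi(\tau_1)>0$, and

$$\tfrac12\chi(\tau_1)\le\eta\le\tfrac32\chi(\tau_1).$$

For $v^\perp=v-re_r$, equations (8) and (9) give $\|\dot v^\perp\|\le\dot I\|\bar v^\perp\|+B\|\bar v\|^{21}$. Hence

$$\|v^\perp(\tau_1)\|\le B\chi(\tau_1)^{20}\int_0^{\tau_1}\bar\chi\,d\tau\le\eta^{19}.$$

From $\tau_1$ on, (18) gives $\|u\|\le(2\eta)^{30}$. Lemma 2(b) then gives $\|m_v-m_0\|\le B\eta^{60}\le\eta^{56}$, which completes the verification of (13). ∎

## 4 COMPLEXITY OF MODE CLUSTERING

### 4.1 Exact Arithmetic

**Theorem 1.** *For every fixed $\gamma\in(0,1]$, the exact destination problem is EXPTIME-hard. This remains true when the samples lie on a sphere centered at the origin, have coordinates in $L^{-1}\mathbb Z$ for an absolute integer $L$, and are written in unary.*

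*Note.* The same instances serve for all trajectories in Definition 1. On these instances the MS algorithm does reach the proper stationary point.

*Proof:* Fix a language in EXPTIME and a one-tape Turing machine deciding it. Two stacks simulate the two halves of its tape with constant overhead, with tape symbols and bottom markers encoded as binary blocks. An input word is pushed at the start, using linearly many additional states. We thus obtain, in polynomial time, a machine as in Section 3, with $N$ polynomial in the length of the word and $S=2^N$.

Construct the samples of Section 3.2, with $u_1$ as the first coordinate. Consider any MS trajectory from $y_0=e_{u_1}$. Lemma 5 provides a node from which (13) holds, with

$$0<\eta\le2^{-2^{2N-1}}\le e^{-7\cdot2^N}2^{-N^{c_0}}.$$

By Lemma 4 and the bounds on $u$ and $h$ in Lemma 5, the trajectory lies in $\Omega_\sigma$ at a later node. By Lemma 3, it converges to $y_+$ if the word is accepted and to $y_-$ otherwise. Since $\|x_+-x_-\|=2R\ge10$, the promise is satisfied. ∎

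**Corollary 1.** *There is $c>0$ such that every deterministic algorithm for the exact destination problem takes more than $2^{\ell^c}$ steps on infinitely many instances, where $\ell$ is the length of the instance. The same holds for every deterministic algorithm that, given rational samples and a rational initial point in any dimension, returns a point within distance 1 of the proper stationary point. It also holds with the limit of the conventional MS algorithm in place of that point.*

*Proof:* By the time hierarchy theorem [24], some language in EXPTIME cannot be decided in deterministic time $O(2^j)$ on words of length $j$. Theorem 1 maps long words to instances of length at most $j^a$, for a constant $a$. Put $c=1/(2a)$. An algorithm taking at most $2^{\ell^c}$ steps on all but finitely many instances would decide the language in time $j^{O(1)}+O(2^{\sqrt j})$, a contradiction. A point within distance 1 of either limit identifies the nearer of $x_1$ and $x_2$, which proves the other assertions. ∎

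**Corollary 2.** *For every large $N$, there is an instance of the exact destination problem, of unary length $N^{O(1)}$, on which the conventional MS algorithm satisfies $\|y_t\|\le2$ for all $t\le2^{2^N}$, although its limit has norm at least $N$.*

*Proof:* Use the construction for any machine as in Section 3. By Lemma 5, $\|y_t\|\le2$ up to $\tau_1$, and $\|v(\tau_1)\|\le2\eta$. While $\|v\|\le3\eta$, each later step changes $v$ by at most $B\eta^3$, by (8) and (13). Thus $\|v\|\le3\eta$ for at least $1/\eta\ge2^{2^N}$ further iterations, during which $\|u\|\le1$. The limit has norm at least $R-1$. ∎

### 4.2 Rounded Arithmetic

**Theorem 2.** *The robust destination problem is PSPACE-complete.*

*Proof:* For membership, evaluate $y+m(y)$ to accuracy $\beta$ by a fixed deterministic procedure with values on a dyadic grid of polynomial bit length. After the first step, the iterates lie in a bounded neighborhood of the convex hull of the samples. This neighborhood contains at most exponentially many grid points. After that many steps, which can be counted in polynomial space, the sequence has entered a cycle. By the promise, its current point is within distance 1 of the correct sample.

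For hardness, start from a language in PSPACE. The machine in the proof of Theorem 1 can then be chosen with $S=N$. Use the samples of Section 3.2. Choose a power of two $\eta\le e^{-7N}2^{-N^{c_0}}$ of polynomial bit length, and put

$$y_0=\eta e_r,\qquad\beta=\eta^{57}.$$

Consider any sequence satisfying (2). Lemma 2(c) gives $\|h_t\|\le2\beta$ for all $t$. As long as $\|v_t\|\le1$, parts (b) and (c) give $\|u_{t+1}\|\le\mu\|u_t\|+2\beta$, and hence $\|u_{t+1}\|\le4\beta$. They also give

$$\|v_{t+1}-v_t-m_0(v_t)\|\le\beta+B\beta^2\le\eta^{56}.$$

The piecewise-linear interpolation of $v_t$ therefore satisfies (13). By Lemma 4, the sequence enters $\Omega_\sigma$. By Lemma 3, it eventually stays within distance 1 of the corresponding target. ∎

**Remark 1.** Let $\mathbf X$ be the matrix whose columns are the samples. Since they have equal norms, the conventional iteration is $y_{t+1}=\mathbf X\operatorname{softmax}(\mathbf X^\top y_t)$. Both hardness results therefore apply to deciding which stored pattern is retrieved by the Hopfield network of [5], at inverse temperature 1.

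**Remark 2.** If weights are allowed, as in [6], the initial point in Theorem 1 can be a sample. Omit $h$, and give each atom $x$ a weight equal to its mass times $e^{\|x\|^2/2}$. The weighted KDE has the same trajectories in $(u,v)$, and $y_0=e_{u_1}$ is an atom. Each weight is specified exactly by two rational numbers.

**Remark 3.** Our construction does not cover uniform weights together with an initial point at a sample. In that case $\hat p(y_t)\ge K(0)/n$, so $\sum_iq_i(y_t)e^{\|y_t-x_i\|^2/2}\le n$. By Jensen's inequality, the covariance under $q(y_t)$ has trace at most $2\log n$. The construction needs many more than $\log n$ directions of unit variance.

## 5 CONCLUSIONS

We have shown that, in unrestricted dimension and from a prescribed initial point, predicting the limit of the Gaussian MS algorithm is EXPTIME-hard. The same is true of the proper stationary point (Theorem 1). Thus no deterministic acceleration or redesign of the algorithm can locate either point in polynomial worst-case time (Corollary 1). The convergence established in [6] can take doubly exponentially many iterations (Corollary 2). When the destination is stable under a given rounding tolerance, the problem is PSPACE-complete (Theorem 2).

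These are worst-case results, and they rely on a highly degenerate stationary point in a region of low density. They do not settle the complexity in fixed dimension, or for uniformly weighted data with the initial point at a sample. We also do not know whether the exact destination problem belongs to EXPTIME.

## APPENDIX

**Lemma 6.** *Let $a(\tau)$ be an absolutely continuous path in a finite-dimensional normed space, with nodes as in Definition 1. Assume that $\|\dot a+\bar a\|\le\mu\|\bar a\|+b$ for a constant $b\ge0$. Then $\|a(\tau)\|\le\max\{\|a(0)\|,b/\mu\}$. If $b=0$, then $\|a(\tau)\|\le e^{-\mu\tau}\|a(0)\|$.*

*Proof:* For $0\le\epsilon\le2-\gamma$, one has $|1-\epsilon|\le1-2\mu\epsilon$. A full or partial step of length $\epsilon$ therefore gives

$$\|a(\bar\tau+\epsilon)\|\le(1-\mu\epsilon)\|\bar a\|+\epsilon b.$$

Both claims follow by induction. In continuous time, they follow from $d\|a\|/d\tau\le-\mu\|a\|+b$. ∎

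**Lemma 7.** *There is a fixed finite set $\mathcal A\subset\mathbb Q$ such that, for every $k$, one can list in time $k^{O(1)}$ a multiset in $\mathcal A^k$ whose uniform distribution has the moments of $\mathcal N(0,I_k)$ up to total order 110.*

*Note.* This is the standard thinning of a product cubature formula by limited independence; see [22], [23].

*Proof:* The vector of the first 110 moments of $\mathcal N(0,1)$ is interior to the convex hull of the curve $(x,\dots,x^{110})$. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. The convex hull of the rational points of the curve has the same interior. The moment vector is thus a convex combination of finitely many such points. The coefficients can be chosen rational, since they solve a rational linear feasibility problem.

This gives a distribution on a finite set $\mathcal A\subset\mathbb Q$. It is the image of the uniform distribution on a fixed product of prime fields.

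For each factor $\mathbb F_p$, take an extension field with between $k$ and $pk$ elements. Evaluate a uniformly random polynomial of degree less than 110 at $k$ distinct elements, and keep the first coordinate of each value over $\mathbb F_p$. The results are uniform and 110-wise independent. Doing this independently for each factor gives 110-wise independent variables with the required marginal distribution, on a uniform sample space of size $k^{O(1)}$. A monomial of degree at most 110 involves at most 110 of them, so it has its Gaussian mean. ∎
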